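# Almost I.I.D. State Trajectories from a Simulator: Order $T\log T$ Calls Are Necessary and Sufficient for Uniformly Mixing State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much simulation is needed to draw almost i.i.d. posterior samples for a state space model with $T$ observations, when the transitions can be simulated but their densities cannot be evaluated. The standard guarantees for particle MCMC require order $T^2$ simulator calls per sample. We assume that the observation densities are bounded above and below, and allow the transitions to vary with time. We ask for $J$ samples whose joint distribution is within a small total variation distance $\varepsilon$ of i.i.d., and obtain three results on the minimax expected number of calls: (i) for the state trajectories of uniformly mixing models, its exact order is $JT\min\{T,\log(JT/\varepsilon)\}$; (ii) for models with bounded conditional likelihood ratios and any given forgetting rate, its exact order is $JTL^*$, where $L^*$ is an explicit lag; and (iii) for parameters and states jointly, it is $JT\min\{T,(JT/\varepsilon^2)^{1/(\nu-1)}\}$ up to logarithmic factors, given uniform mixing, log-likelihood derivatives of order $\nu\ge2$ that are $O(T)$, and a well-scaled independent proposal. The lower bounds hold for all adaptive algorithms. In case (i), a trajectory costs order $T\log T$ at polynomially small error, but order $T^2$ if it must be exact.

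**Keywords:** particle Markov chain Monte Carlo; multiple-try method; likelihood-free smoothing; perfect simulation; query complexity; state space models

## 1 Introduction

In many state space models the hidden process is specified by a computer program. One can simulate a transition, but its density is unavailable or does not exist. The particle marginal Metropolis-Hastings (PMMH) algorithm of Andrieu et al. (2010) is a standard tool for such models, because the bootstrap particle filter inside it only simulates transitions and evaluates observation densities.

Kamihigashi and Watanabe (2016) ask for more than a convergent Markov chain: they want the output to be almost i.i.d. Each iteration of their MTiPMMH algorithm runs $I$ filters with $K$ particles each. They show that for every $K$, the acceptance probability tends to 1 and the autocorrelations of bounded parameters vanish as $I\uparrow\infty$. An iteration makes order $IKT$ simulator calls, and their limit theorems do not say how large $IK$ must be. Behind this lies a question that does not depend on the algorithm: how many particles per observation does an almost i.i.d. sample require?

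The guarantees that we know of in this setting are quadratic in $T$. The usual analyses take $K$ proportional to $T$ (Cérou et al., 2011; Andrieu et al., 2018), and averaging independent filters gains little per unit of work (Sherlock et al., 2017). The perfect sampler of Lee et al. (2014) and the backtracking sampler of Rohatgi et al. (2025) also have essentially quadratic cost. Nearly linear cost is attained by blocking and by backward sampling (Singh et al., 2017; Karjalainen et al., 2023), but both evaluate transition densities, as does ensemble rejection sampling (Deligiannidis et al., 2020). As for lower bounds, Golowich et al. (2026, Theorem 3.9) show that particle filters that never look ahead can need order $\log T/\log\log T$ particles, and they ask whether looking ahead helps.

In this paper we find the optimal cost over all algorithms. Let $J$ be the number of samples and $\varepsilon$ the permitted total variation error of their joint distribution. For observation densities bounded above and below, we show the following.

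(i) For uniformly mixing models, order $\min\{T,\log(JT/\varepsilon)\}$ calls per observation and per trajectory are sufficient, and in the worst case necessary.

(ii) For models with bounded conditional likelihood ratios, the same holds with a lag $L^*$ determined by the forgetting rate. The lag is $T$ when there is no forgetting.

(iii) Suppose that a uniformly mixing model has unknown parameters, that the log-likelihood has $\nu$th derivatives of order $T$, and that a well-scaled independent proposal is available. Then one joint sample of parameters and states costs $T^{1+1/(\nu-1)}$ calls at fixed accuracy, up to logarithmic factors. This exponent is optimal.

We begin with a static model, for which we construct an exact sampler that uses a bounded expected number of tries. Like Lee et al. (2014), we combine conditional particle filters with a Bernoulli factory. Their sampler requires a lower bound on the probability of moving to an artificial atom, whose weight must be tuned to the unknown normalizing constant. Ours is exact whatever its pilot run returns. This lets us apply it to many short, overlapping windows without paying for a high-confidence pilot run in each. The use of windows comes from block sampling, fixed-lag smoothing, and lookahead methods (Doucet et al., 2006; Olsson et al., 2008; Lin et al., 2013).

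For the lower bounds we attach a hidden sign to each state and let it propagate as in the broadcast model on trees (Evans et al., 2000). A block of $n$ observations tilts the first sign of the block by order $na$, whereas each call yields only order $a^2$ of information about that sign. Every algorithm therefore needs order $n^2$ calls per block. Even under arbitrarily weak dependence, $n$ can be of order $\log(JT/\varepsilon)$.

Section 2 defines the models and the cost. Section 3 presents the exact sampler for static models. Section 4 gives our main results, on state trajectories, and Section 5 treats unknown parameters. Section 6 discusses the scope of the results. All proofs are in the appendices.

## 2 Preliminaries

We write $[m:n]=\{m,\dots,n\}$, $a\wedge b=\min\{a,b\}$, and $\operatorname{osc}f=\sup f-\inf f$. All functions are Borel measurable. We let $\|P-Q\|=\sup_E|P(E)-Q(E)|$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $T$, $J$, or $\varepsilon$.

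Besides Pinsker's inequality $\|P-Q\|^2\le \mathrm{KL}(P,Q)/2$, we use

$$\operatorname{osc}\log(dP/dQ)\le\eta\quad\Longrightarrow\quad \mathrm{KL}(P,Q)\le\eta^2/8, \tag{1}$$

$$\|P^{\otimes B}-Q^{\otimes B}\|\ge c_0\big(1\wedge\sqrt B\,\|P-Q\|\big), \tag{2}$$

where $c_0>0$ is universal. The first is Hoeffding's lemma applied to $-\log(dP/dQ)$ under $P$. For the second, see Kontorovich (2025).

### 2.1 State Space Models

Let $\mathcal X$ be a Borel subset of a Euclidean space, and fix $x_0\in\mathcal X$. A *model* consists of Markov kernels $M_t$ and positive functions $G_t$ on $\mathcal X$ for $t\in[1:T]$. The kernel $M_t$ is the transition into time $t$. The function $G_t(x)$ is the observation density $p(y_t|x,\theta)$ divided by a constant that depends only on $t$. We suppress the parameter $\theta$ when it is fixed. The posterior of the trajectory is

$$\pi(dx_{1:T})=Z^{-1}\prod_{t=1}^TM_t(x_{t-1},dx_t)G_t(x_t). \tag{3}$$

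For $0\le s\le t\le T$, define

$$h_{s,t}(x)=E\Big[\prod_{v=s+1}^tG_v(x_v)\,\Big|\,x_s=x\Big],$$

where the expectation is under the kernels $M_v$. Thus $h_{s,t}(x)$ is proportional to $p(y_{s+1:t}|x_s=x)$, and $Z=h_{0,T}(x_0)$. Let $A>1$, and let $\varphi:\mathbb N\to[0,\infty)$ be nonincreasing.

**Assumption 2.1.** For all $x,x'$ and $s\le t$, we have $1/A\le G_t(x)\le1$ and $h_{s,t}(x)\le Ah_{s,t}(x')$.

**Assumption 2.2.** For all $s<t\le u$, we have $\operatorname{osc}\log(h_{s,u}/h_{s,t})\le\varphi(t-s)$.

Assumption 2.2 bounds the effect on $x_s$ of the observations after time $t$. Let $\mathcal F(A,\varphi)$ be the class of models satisfying both assumptions. If $\varphi\equiv2\log A$, then the second follows from the first, so no forgetting is imposed.

Let $\mathcal M(A)$ be the class of *uniformly mixing* models, namely those with

$$1/A\le G_t\le1,\qquad M_t(x,\cdot)\le AM_t(x',\cdot)\quad\text{for all }t,x,x'.$$

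The next result is standard in substance (e.g., Del Moral, 2004; Bressaud et al., 1999). Its second part covers models that may have no transition density.

**Proposition 2.1.** *(a) We have $\mathcal M(A)\subset\mathcal F(A,\varphi)$ with $\varphi(L)=A(1-A^{-2})^L$.*

*(b) Suppose that $\mathcal X$ has diameter at most 1, that $1/A\le G_t\le1$, and that $\log G_t$ is $A$-Lipschitz. Suppose that $M_t(x,\cdot)$ is the law of $F_t(x,U)$, where $U$ is a random input and every $F_t(\cdot,u)$ is $\gamma$-Lipschitz with $\gamma\in(0,1)$. Then the model belongs to $\mathcal F(A',\varphi)$ for some $A'$ and some exponentially decaying $\varphi$, both depending only on $A$ and $\gamma$.*

*Proof.* See Appendix A. □

### 2.2 Simulation Cost

A *call* takes a time $t$ and any state $x$. At the algorithm's choice, it returns either a fresh draw from $M_t(x,\cdot)$ or the value $G_t(x)$. An algorithm knows $\mathcal X$ and the class to which the model belongs, and learns about the model only through calls. It may choose its calls adaptively, randomize, and perform any other computation for free.

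For a class $\mathcal C$, consider the algorithms that return $J$ trajectories whose joint law is within $\varepsilon$ of $\pi^{\otimes J}$ in total variation, for every model in $\mathcal C$. Let $N(\mathcal C,J,\varepsilon)$ be the infimum, over these algorithms, of the worst-case expected number of calls. The case $\varepsilon=0$ is exact i.i.d. sampling.

### 2.3 The Particle Filter

At time $t$, the bootstrap filter draws $x_t^1,\dots,x_t^K$ independently from $\Phi_t$, where

$$\Phi_1=M_1(x_0,\cdot),\qquad \Phi_{t+1}=\frac{\sum_kG_t(x_t^k)M_{t+1}(x_t^k,\cdot)}{\sum_kG_t(x_t^k)}. \tag{4}$$

It returns $\hat Z=\prod_t K^{-1}\sum_kG_t(x^k_t)$ together with the ancestral line $z$ of a final particle chosen with probability proportional to $G_T$.

The *conditional filter* at a trajectory $z$ sets $x_t^1=z_t$ for all $t$. It draws the other $K-1$ particles from (4) and computes $\hat Z$ by the same formula. Writing $E_z$ for its expectation, we have

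$$E[\hat Zf(z,\hat Z)]=Z\int E_z[f(z,\hat Z)]\,\pi(dz)\qquad\text{for all }f\ge0. \tag{5}$$

This is the extended target identity of Andrieu et al. (2010, Section 4). It holds because $\hat Z$ times the product of the selection probabilities along a given ancestral line equals $K^{-T}\prod_tG_t(z_t)$. Each filter makes at most $2KT$ calls.

## 3 Exact Sampling with a Bounded Expected Number of Tries

In this section $\pi$ is any probability distribution. A *try* is a draw $(z,w)$ from a law $P$ with $w>0$. A *conditional try* at $z$ is a draw $w$ from a law $Q_z$.

**Assumption 3.1.** There are an unknown $Z>0$ and a known $\kappa\ge1$ such that

$$wP(dz,dw)=Z\pi(dz)Q_z(dw), \tag{6}$$

$\int w^{-1}dP\le\kappa/Z$, and, for all $z$,

$$\int w\,Q_z(dw)\le\kappa Z,\qquad\int w^{-1}Q_z(dw)\le\kappa/Z. \tag{7}$$

The weights need not be bounded, so ordinary rejection sampling is not available. Algorithm 1 instead screens each try against a pilot weight $w_0$. The screening distorts $\pi$ by the factor

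$$\alpha(z)=\int\frac{w_0}{w_0+w}\,Q_z(dw), \tag{8}$$

and a second test removes the distortion. We cannot compute $\alpha(z)$, but one conditional try yields a coin that lands heads with probability $\alpha(z)$. Let $\lambda=1/(2\kappa^2)$.

---

**Algorithm 1: Exact Multiple-Try Sampler**

1. Draw a pilot try $(z_0,w_0)$.
2. Draw a try $(z,w)$.
3. With probability $w_0/(w_0+w)$, go to line 2.
4. With probability $\lambda\alpha(z_0)/\alpha(z)$, stop. Otherwise go to line 2.

**output:** $z$

---

**Theorem 3.1.** *Under Assumption 3.1, line 4 can be implemented with conditional tries, and the output of Algorithm 1 has distribution exactly $\pi$. The expected number of tries and conditional tries is bounded by a constant that depends only on $\kappa$.*

*Proof.* See Appendix B. □

## 4 Sampling State Trajectories

We now take a try to be a run of the particle filter, and a conditional try to be a run of the conditional filter.

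**Theorem 4.1.** *Let $K=\lceil2A^6T\rceil$.*

*(a) Under Assumption 2.1, Algorithm 1 with $w=\hat Z$ and $\kappa=3$ returns an exact draw from (3).*

*(b) Suppose that Assumption 2.1 holds for every $\theta$. Let $p(\theta)$ be the prior, and let $q$ be an independent proposal with $1/A\le p(\theta|y_{1:T})/q(\theta)\le A$. Let each try draw $\theta\sim q$ and run the filter at $\theta$. Then Algorithm 1 with $z=(\theta,x_{1:T})$, $w=p(\theta)\hat Z/q(\theta)$, and $\kappa=3A$ returns an exact draw from the joint posterior.*

*In both cases the expected number of calls is at most $CT^2$, where $C$ depends only on $A$.*

*Proof.* See Appendix B. □

Under its assumptions, part (b) delivers the i.i.d. limit of Kamihigashi and Watanabe (2016) with a bounded expected number of filters per sample. To reduce the quadratic cost, we apply part (a) to windows of length $2L$ and keep the first half of each draw.

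---

**Algorithm 2: Windowed Sampler with Lag $L$**

For $s=0,L,2L,\dots$ with $s<T$:

1. Form the model on times $[s+1:(s+2L)\wedge T]$ started from $x_s$.
2. Draw exactly from its posterior by Theorem 4.1(a).
3. Keep the states $x_{s+1:(s+L)\wedge T}$ and discard the rest.

**output:** $x_{1:T}$

---

Each window costs order $L^2$ calls, so a trajectory costs order $TL$. Define

$$L^*=\min\{L\in[1:T]:\ L=T\ \text{ or }\ JT\varphi(L)^2\le\varepsilon^2L\}. \tag{9}$$

The following two theorems are our main results. They show that no algorithm improves on Algorithm 2 by more than a constant factor in the worst case.

**Theorem 4.2.** *For every $A>1$ there are $c,C,\varepsilon_0>0$, depending only on $A$, such that for all $\varphi$, $T$, $J$, and $\varepsilon\in[0,\varepsilon_0]$,*

$$cJTL^*\le N(\mathcal F(A,\varphi),J,\varepsilon)\le CJTL^*. \tag{10}$$

*The upper bound is attained by $J$ independent runs of Algorithm 2 with $L=L^*$.*

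**Theorem 4.3.** *For every $A>1$ there are $c,C,\varepsilon_0>0$, depending only on $A$, such that for all $T$, $J$, and $\varepsilon\in[0,\varepsilon_0]$,*

$$cJT\Big(T\wedge\log\frac{JT}\varepsilon\Big)\le N(\mathcal M(A),J,\varepsilon)\le CJT\Big(T\wedge\log\frac{JT}{\varepsilon}\Big), \tag{11}$$

*where the logarithm is $\infty$ if $\varepsilon=0$.*

*Proof of Theorems 4.2 and 4.3.* See Appendix C. □

The table lists the resulting orders of the cost per trajectory.

| Class | Calls per trajectory |
|---|---|
| Uniformly mixing, error $\varepsilon$ | $T\,(T\wedge\log(JT/\varepsilon))$ |
| Uniformly mixing, exact | $T^2$ |
| $\mathcal F(A,\varphi)$ with $\varphi(L)=L^{-a}$ | $T\,(T\wedge(JT/\varepsilon^2)^{1/(1+2a)})$ |
| Assumption 2.1 alone | $T^2$ |

Theorem 4.3 holds for $A$ arbitrarily close to 1, so the logarithm is present however weak the dependence between states is. The theorem also answers the question raised in the introduction. At a fixed parameter, no way of using $I$ bootstrap filters of size $K$ per sample achieves error $\varepsilon$ throughout $\mathcal M(A)$ unless $IK$ is at least of order $T\wedge\log(JT/\varepsilon)$. A budget of that order suffices if it is spent on windows.

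## 5 Unknown Parameters

A static parameter is never forgotten, so windows alone cannot reduce the cost in Theorem 4.1(b). Smoothness in the parameter can. Let $\Theta$ be the closed unit ball in $\mathbb R^d$, thought of as centered at a pilot estimate. A call may now specify any $\theta\in\Theta$. Let $\ell(\theta)=\log Z_\theta$, and let $\nu\ge2$ be an integer.

**Assumption 5.1.** For each $\theta\in\Theta$ the model belongs to $\mathcal M(A)$. The function $\ell$ is $\nu$ times continuously differentiable, and its $\nu$th derivative along any unit vector is at most $AT$ in absolute value. The prior $p$ and a proposal $q$ on $\Theta$ are known, and

$$p(\theta|y_{1:T})\le Aq(\theta),\qquad\int T^2|\theta|^4q(\theta)\,d\theta\le A. \tag{12}$$

Derivatives of order $T$ are typical of smooth mixing models (Bickel et al., 2002). Condition (12) says that $q$ covers the posterior and has the usual scale $T^{-1/2}$. We do not count the cost of finding $q$.

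Let $\mathcal J(A,\nu)$ be the class defined by Assumption 5.1, and let the target now be the joint posterior of $(\theta,x_{1:T})$. Define

$$K^*=T\wedge(JT/\varepsilon^2)^{1/(\nu-1)}.$$

**Theorem 5.1.** *There are $c,C,\varepsilon_0>0$, depending only on $A$, $\nu$, and $d$, such that for all $T$, $J$, and $\varepsilon\in(0,\varepsilon_0]$,*

$$N(\mathcal J(A,\nu),J,\varepsilon)\le CJTK^*\log^4(JT/\varepsilon).$$

*If $A$ exceeds a constant that depends only on $d$, then also $N(\mathcal J(A,\nu),J,\varepsilon)\ge cJTK^*$.*

*Proof.* See Appendix D. □

The sampler has the same outline as MTiPMMH. It draws logarithmically many parameter particles from $q$, weights them, and selects one. The weights, however, are computed from short windows at a few parameter values that may lie well outside the bulk of the posterior. The trajectory is then drawn by Algorithm 2. For $\nu=2$ we have $K^*=T$, so quadratic cost cannot be avoided. For $\nu\ge3$ and fixed $J$ and $\varepsilon$, the cost is subquadratic.

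## 6 Discussion

We have determined the number of simulator calls needed for almost i.i.d. state trajectories in the classes $\mathcal F(A,\varphi)$ and $\mathcal M(A)$. The bounds match up to constants, simultaneously in the number of observations, the number of samples, the accuracy, and the forgetting rate. They separate three reasons for the familiar quadratic cost. It is unavoidable if the samples must be exact, if the model does not forget, or if only two derivatives in an unknown parameter are controlled. For uniformly mixing models with a known parameter, permitting a polynomially small error reduces the cost to order $T\log T$.

The results have several limitations. Assumption 2.1 excludes many models with unbounded states, including the stochastic volatility example of Kamihigashi and Watanabe (2016). Our algorithms take $A$ and $\varphi$ as known, and we have not optimized the dependence on $A$ or tested the algorithms numerically. The lower bounds in Section 4 are worst-case statements that use time-varying kernels on large finite state spaces. They do not preclude savings from additional structure, such as a small state space or a time-invariant kernel whose draws can be reused at other times.

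## Appendix A Proof of Proposition 2.1

Fix $s<t\le u$. For $v\in[s+1:t]$, define the Markov kernel

$$\bar M_v(x,dx')=M_v(x,dx')G_v(x')h_{v,t}(x')/h_{v-1,t}(x).$$

Then $h_{s,u}/h_{s,t}=\bar M_{s+1}\cdots\bar M_th_{t,u}$. Let $f=h_{t,u}/\inf h_{t,u}\ge1$. The logarithm is 1-Lipschitz on $[1,\infty)$, so

$$\operatorname{osc}\log(h_{s,u}/h_{s,t})\le\operatorname{osc}(\bar M_{s+1}\cdots\bar M_tf). \tag{13}$$

(a) Uniform mixing gives Assumption 2.1 directly. Hence $\operatorname{osc}f\le A$ and $\bar M_v(x,\cdot)\ge A^{-2}\bar M_v(x',\cdot)$. Each $\bar M_v$ therefore contracts oscillations by the factor $1-A^{-2}$, and (13) gives the claim.

(b) Driving two copies of the process with the same inputs shows that every $\log h_{s,t}$ is $A\gamma/(1-\gamma)$-Lipschitz. This gives Assumption 2.1 with some $A'$, and shows that $f$ is $C$-Lipschitz.

Under $\bar M_v(x,\cdot)$, the input has a density with respect to the law of $U$ whose logarithm is $C$-Lipschitz in $x$. We couple two copies of the $\bar M$ chain using a counter $j$, initially 0, such that their distance is at most $\gamma^j$. With probability $\exp(-C\gamma^j)$ they receive the same input and $j$ increases by 1. Otherwise $j$ is reset to 0.

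Each run of the counter is infinite with probability at least $\exp(-C/(1-\gamma))$, and ends at the value $j$ with probability at most $C\gamma^j$. Hence the time of the last reset has an exponential tail. The expected distance after $t-s$ steps thus decays exponentially, and so does the right-hand side of (13). □

## Appendix B Proofs of Theorems 3.1 and 4.1

### B.1 Proof of Theorem 3.1

We use the following result of Huber (2016). Given known $D>1$ and $\eta\in(0,1)$, and a coin with unknown heads probability $\beta\le(1-\eta)/D$, one can simulate a coin with heads probability $D\beta$ using at most $9.5D/\eta$ flips in expectation.

Condition on the pilot, and let $\alpha^*=w_0/(w_0+Z)$. The integrand in (8) is convex and decreasing in $w$, and concave and increasing in $1/w$. Jensen's inequality and (7) give

$$\frac{\alpha^*}\kappa\le\frac{w_0}{w_0+\kappa Z}\le\alpha(z)\le\frac{\kappa w_0}{\kappa w_0+Z}\le\kappa\alpha^*. \tag{14}$$

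To implement line 4, we start with the two-coin construction (Gonçalves et al., 2017). Choose $z_0$ or $z$ with equal probability and flip its $\alpha$-coin. Repeat until heads appears, and report whether the last choice was $z_0$. By (14), this uses at most $\kappa/\alpha^*$ conditional tries in expectation, and it yields a coin with heads probability

$$\beta=\frac{\alpha(z_0)}{\alpha(z_0)+\alpha(z)}\le\frac{\kappa^2}{1+\kappa^2}.$$

Since $(1+\lambda)\beta\le(\kappa^2+1/2)/(\kappa^2+1)<1$, Huber's result supplies a $(1+\lambda)\beta$-coin. Draw $n\ge1$ with probability $\lambda(1+\lambda)^{-n}$, and flip this coin $n$ times. All flips are heads with probability

$$\sum_{n\ge1}\lambda\beta^n=\lambda\alpha(z_0)/\alpha(z),$$

as required. By Wald's identity, one pass through lines 2–4 uses at most $C/\alpha^*$ tries of either kind in expectation.

By (6), the probability that a pass stops with output in $dz$ is

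$$Z\pi(dz)\int\frac{Q_z(dw)}{w_0+w}\cdot\frac{\lambda\alpha(z_0)}{\alpha(z)}=\frac{\lambda Z\alpha(z_0)}{w_0}\,\pi(dz).$$

Thus the output has law $\pi$ for every value of the pilot. By (14), each pass stops with probability at least $\lambda(1-\alpha^*)/\kappa$. The conditional expected cost is therefore at most

$$\frac C{\alpha^*(1-\alpha^*)}=C\Big(2+\frac{w_0}Z+\frac Z{w_0}\Big).$$

Since $Ew_0=Z$ and $E[Z/w_0]\le\kappa$, the theorem follows. □

### B.2 Proof of Theorem 4.1

**Lemma B.1.** *Suppose that Assumption 2.1 holds. If $K\ge2A^6T$, then $\hat Z/Z$ and $Z/\hat Z$ have expectations at most 3, both for the filter and for every conditional filter. If $r\ge1$ and $K\ge A^4rT$, then the filter satisfies $E(\hat Z/Z)^r\le2^r$.*

*Proof.* Let $H_t=G_th_{t,T}$ and

$$D_t=\frac1K\sum_{k=1}^K\frac{H_t(x^k_t)}{\Phi_t(H_t)}.$$

By (4), $\Phi_{t+1}(H_{t+1})=\sum_kH_t(x_t^k)/\sum_kG_t(x_t^k)$ and $\Phi_1(H_1)=Z$. Hence $\hat Z/Z=\prod_tD_t$.

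Each of the $K$ ratios in $D_t$ lies in $[A^{-2},A^2]$. Given the past, all but at most one of them are i.i.d. with mean 1, and the remaining one is constant. Conditionally on the past, we therefore have

$$|ED_t-1|\le A^2/K,\qquad E(D_t-1)^2\le A^4/K.$$

The identity $1/D=1-(D-1)+(D-1)^2/D$ then gives $ED_t^{-1}\le1+2A^6/K$. Iterating over $t$ bounds both expectations by $e<3$.

For the unconditional filter, Hoeffding's lemma gives $ED_t^r\le Ee^{r(D_t-1)}\le\exp(r^2A^4/(8K))$ conditionally on the past. Iterating proves the last claim. □

In part (a), (6) is (5), and Lemma B.1 gives the remaining conditions of Assumption 3.1. In part (b), multiplying (5) by $p(\theta)$ and integrating over $\theta$ gives (6) with normalizing constant $\bar Z=\int p(\theta)Z_\theta\,d\theta$. Moreover,

$$\frac w{\bar Z}=\frac{p(\theta|y_{1:T})}{q(\theta)}\cdot\frac{\hat Z}{Z_\theta},$$

so the moment conditions hold with $\kappa=3A$. In both cases Theorem 3.1 applies, and each try makes at most $2KT$ calls. □

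## Appendix C Proofs of Theorems 4.2 and 4.3

### C.1 Upper Bounds

Each window of Algorithm 2 satisfies Assumption 2.1 and has length at most $2L$. By Theorem 4.1, a run makes at most $CL^2\lceil T/L\rceil\le CTL$ calls in expectation.

If $s+2L\ge T$, then the retained states have the correct conditional law given $x_{1:s}$. Otherwise, the density of their conditional law with respect to the correct one is proportional to

$$h_{s+L,s+2L}(x_{s+L})/h_{s+L,T}(x_{s+L}).$$

By Assumption 2.2 and (1), the conditional Kullback-Leibler divergence is at most $\varphi(L)^2/8$. There are at most $T/L$ such windows in a run. By the chain rule and Pinsker's inequality, the error of $J$ runs is at most

$$\tfrac14\varphi(L)\sqrt{JT/L}, \tag{15}$$

and it is zero if $L=T$. This proves the upper bound in (10). The upper bound in (11) follows from Proposition 2.1(a).

### C.2 A Random Model

Let $b=(A-1)/(A+1)$. Fix $n\in[1:T]$, $\rho\in(0,1]$, and $\mu>0$ with

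$$\mu\le\rho^{n-1}/2, \tag{16}$$

and let $a=\mu/n$. Divide the first $n\lfloor T/n\rfloor$ times into consecutive blocks of length $n$. If $t$ has position $l\in[0:n-1]$ in its block, set

$$a_t=a\rho^{-l},\qquad\rho_t=\rho\,1\{l\ge1\}.$$

For the remaining times, set $a_t=\rho_t=0$. By (16), the $a_t$ in a block sum to at most $1/2$.

Let $\mathcal X=[1:m]$. Independently for each pair $(t,x)$, draw a fair *sign* $\sigma_t(x)\in\{-1,1\}$ and then a *signal* $\xi_t(x)\in\{-1,1\}$ with conditional mean $a_t\sigma_t(x)$. Define

$$M_t(x,x')\propto1+\rho_t\sigma_{t-1}(x)\sigma_t(x'),\qquad G_t(x)=\frac{1+b\xi_t(x)}{1+b}. \tag{17}$$

If a row of $M_t$ vanishes, we make it uniform. The probability of this event tends to 0 as $m\uparrow\infty$. Note that $1/A\le G_t\le1$.

Let $B=J\lfloor T/n\rfloor$. Given $J$ trajectories, let $S\in\{-1,1\}^B$ list the signs of their states at the first time of each block. If a pair $(t,x)$ occurs more than once, we replace its later entries by independent fair signs. Let $\mathcal U$ be the uniform distribution on $\{-1,1\}^B$. Below, $\mathcal L(S)$ denotes the law of $S$ averaged over the random model.

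**Lemma C.1.** *If the trajectories are drawn from $\pi^{\otimes J}$, then*

$$\liminf_{m\uparrow\infty}\|\mathcal L(S)-\mathcal U\|\ge c_0\big(1\wedge b\mu\sqrt B/2\big).$$

*Proof.* At time $t$, the fraction of states with sign $\sigma$ and signal $\xi$ tends to $(1+a_t\sigma\xi)/4>0$. States with the same sign and signal are equally likely under $\pi$, so the probability of a repeated pair tends to 0. Summing over the signals, we see that the law of the signs along one trajectory tends to the law proportional to

$$\prod_t(1+\rho_t\sigma_{t-1}\sigma_t)(1+ba_t\sigma_t).$$

Under this law the blocks are independent and identically distributed.

Index one block by $l\in[0:n-1]$. Summing out its signs from the end shows that the first sign has mean $u_0$, where $u_n=0$ and

$$u_l=\frac{ba_l+\rho u_{l+1}}{1+ba_l\rho u_{l+1}}\in[0,1].$$

Thus $u_l\ge(ba_l+\rho u_{l+1})/(1+a_l)$, and

$$u_0\ge e^{-\sum_la_l}\sum_l\rho^lba_l\ge e^{-1/2}bna\ge b\mu/2.$$

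In the limit, $S$ has $B$ independent entries with mean $u_0$. Each is at total variation distance $u_0/2$ from a fair sign. Inequality (2) now gives the claim, once we halve the universal constant $c_0$, which preserves (2). □

**Lemma C.2.** *Suppose that, for each $m$, the trajectories are produced by an algorithm that makes at most $\bar N$ calls, with $\bar N$ independent of $m$. Suppose that its expected number of calls, averaged over the random model, is at most $N+o(1)$. Then*

$$\limsup_{m\uparrow\infty}\|\mathcal L(S)-\mathcal U\|\le a\sqrt N.$$

*Proof. Step 1: reduction to a forest.* Implement $M_t(x,\cdot)$ by rejection: propose $x'$ uniformly, and accept it with probability $(1+\rho_t\sigma_{t-1}(x)\sigma_t(x'))/2$. Generate each sign and signal when it is first needed.

Compare this with the experiment in which every proposal receives a fresh sign and signal, and rejected proposals are forgotten. The two agree unless a proposal repeats a pair that has already been used, or the algorithm names a rejected pair in a call or in its output. In the second experiment, each proposal is accepted with probability $1/2$, and the labels of the rejected proposals are uniform and independent of what the algorithm sees. By a union bound, the experiments differ with probability $O((\bar N+JT)^2/m)=o(1)$. We may therefore work with the second experiment, in which we may also draw each new label from the unused ones.

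The pairs $(t,x)$ that have appeared then form a forest. A pair first named by the algorithm is a root with a fair sign. A simulation call at a node with sign $\sigma$ creates a child whose sign has mean $\rho_t\sigma$ and whose label carries no information. An evaluation call reveals one signal.

Let the *history* consist of the algorithm's random seed and all answers so far. Given the history, the signs have law proportional to

$$\prod_{\text{edges }(v,v')}(1+\rho_{t(v')}\sigma_v\sigma_{v'})\prod_{\text{revealed }v}(1+a_{t(v)}\xi_v\sigma_v), \tag{18}$$

where $t(v)$ is the time of node $v$. Delete the edges with $\rho_t=0$. The components are then conditionally independent. Call a node *initial* if its time is the first of a block. Each initial node is the root of its component, and is the only initial node in it.

*Step 2: information per call.* Under (18), the signs along a line of descent form a Markov chain. Summing out the descendants of a child, and including its own revealed signal if any, produces a factor proportional to $1+u\sigma'$ in its sign $\sigma'$, where $|u|<1$. Given that its parent has sign $\sigma$, the child's sign therefore has mean $(u+\rho\sigma)/(1+\rho u\sigma)$. As a function of $\sigma\in\{-1,1\}$, this is affine with slope

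$$\rho\,\frac{1-u^2}{1-\rho^2u^2}\in[0,\rho].$$

Hence, if $v'$ lies $l$ steps below an initial node $v$ in its component, then for every history

$$|\operatorname{Cov}(\sigma_v,\sigma_{v'}\mid\text{history})|\le\rho^l. \tag{19}$$

For an initial node $v$, let $e_v$ be the conditional mean of $\sigma_v$ given the history. It is 0 when $v$ is created, and it changes only when a new signal $\xi_{v'}$ in the component of $v$ is revealed. The change has conditional mean zero. Since $\xi_{v'}$ takes two values, its conditional variance is

$$\frac{\operatorname{Cov}(\sigma_v,\xi_{v'}\mid\text{history})^2}{\operatorname{Var}(\xi_{v'}\mid\text{history})}\le\frac{(a\rho^{-l}\rho^l)^2}{3/4}=\frac43a^2,$$

where we use (19) and $a_t\le1/2$. Each call changes at most one $e_v$. Summing over the calls, at termination we have

$$E\sum_{v\text{ initial}}e_v^2\le\frac43a^2N+o(1). \tag{20}$$

*Step 3: the output.* Given the final history, the entries of $S$ are independent. Their means are either 0 or equal to $e_v$ for distinct initial nodes $v$. A sign with mean $e$ has Kullback-Leibler divergence at most $e^2$ from a fair sign. By convexity of the divergence, $\mathrm{KL}(\mathcal L(S),\mathcal U)$ is at most the left-hand side of (20). Pinsker's inequality completes the proof. □

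**Lemma C.3.** *Let $C_1=6/(c_0b)$, $0<\varepsilon\le1/C_1$, and $\mu=C_1\varepsilon/\sqrt B$. Suppose that (16) holds, and that the model (17) belongs to $\mathcal C$ with probability tending to 1 as $m\uparrow\infty$. Then*

$$N(\mathcal C,J,\varepsilon)\ge JTn/(2C_1^2).$$

*Proof.* Take an algorithm with error at most $\varepsilon$ and expected cost at most $N<\infty$ on $\mathcal C$. Stop it, with an arbitrary output, if it attempts more than $\lceil N/\varepsilon\rceil$ calls. By Markov's inequality, its error on $\mathcal C$ is now at most $2\varepsilon$.

For each fixed model, $S$ is a randomized function of the trajectories. Hence the laws of $S$ in Lemmas C.1 and C.2 are within $2\varepsilon+o(1)$ of each other. The lower bound in Lemma C.1 equals $3\varepsilon$, so $3\varepsilon\le2\varepsilon+a\sqrt N$. Therefore

$$N\ge\varepsilon^2/a^2=Bn^2/C_1^2.$$

Finally, $B\ge JT/(2n)$. □

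### C.3 Completing the Proofs

The cost is nonincreasing in $\varepsilon$, and the expressions in (10) and (11) are constant for $\varepsilon$ near 0. We may thus assume that $\varepsilon>0$. In Lemma C.3 we have

$$\mu\le C_1\varepsilon,\qquad\mu\le C_1\varepsilon\sqrt{2n/(JT)}. \tag{21}$$

*Theorem 4.2.* Take $\rho=1$, and choose $\varepsilon_0$ so that $C_1\varepsilon_0\le\frac12\wedge\frac13\log A$. Then (16) holds.

Within a block the sign is conserved, and each new state is uniform among the states with that sign. Thus $h_{s,t}(x)$ is a constant times $\prod_vg_v(\sigma_s(x))$. Here $v$ ranges over the times in $[s+1:t]$ that lie in the block of $s$, and $g_v(\sigma)$ is the average of $1+b\xi_v$ over the states with sign $\sigma$. As $m\uparrow\infty$, we have $g_v(\sigma)\to1+ba\sigma$ in probability.

Since $a\le1/2$, we have $\log\frac{1+ba}{1-ba}<3a$. With probability tending to 1, all the oscillations of $\log h_{s,t}$ and $\log(h_{s,u}/h_{s,t})$ are therefore at most $3\mu$. The latter vanish when $t-s\ge n-1$. As $3\mu\le\log A$, the model then belongs to $\mathcal F(A,\varphi)$ provided that $n=1$ or $3\mu\le\varphi(n)$.

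Let $C_2=\lceil18C_1^2\rceil$ and $n=\max\{1,\lfloor(L^*-1)/C_2\rfloor\}$. If $n\ge2$, then (9) and (21) give

$$\varphi(n)\ge\varphi(L^*-1)>\varepsilon\sqrt{\frac{L^*-1}{JT}}\ge\varepsilon\sqrt{\frac{C_2n}{JT}}\ge3\mu.$$

Lemma C.3 applies and $n\ge cL^*$, which proves the lower bound in (10).

*Theorem 4.3.* Take $\rho=(\sqrt A-1)/(\sqrt A+1)$. Any two rows of $M_t$ in (17) have ratio at most $((1+\rho)/(1-\rho))^2=A$, so the model always belongs to $\mathcal M(A)$. Choose $\varepsilon_0$ so that $C_1\sqrt{2\varepsilon_0}\le1/2$, and let

$$n=T\wedge\left\lceil\frac{\log(JT/\varepsilon)}{2\log(2/\rho)}\right\rceil.$$

Then $(2/\rho)^{n-1}\le\sqrt{JT/\varepsilon}$. Using (21) and $\sqrt n\le2^{n-1}$, we obtain

$$\mu\le C_1\sqrt{2\varepsilon_0}\;2^{n-1}\sqrt{\varepsilon/(JT)}\le\rho^{n-1}/2.$$

Thus (16) holds, and Lemma C.3 proves the lower bound in (11). □

## Appendix D Proof of Theorem 5.1

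### D.1 Upper Bound

Let $\varepsilon\le1/3$, $\Lambda=\log(JT/\varepsilon)$, and $\eta=\varepsilon/\sqrt J$. Set each of $L$, $r$, and $I$ equal to $\lceil C\Lambda\rceil$ with $C$ sufficiently large. Let $\varphi$ be as in Proposition 2.1(a).

**Lemma D.1.** *There is a function $\tilde\ell$ with $\operatorname{osc}(\tilde\ell-\ell)\le\eta$ such that, for each $\theta$, one can simulate $W>0$ with*

$$EW=e^{\tilde\ell(\theta)},\qquad E(W/EW)^r\le2^r.$$

*If $\theta\sim q$, the expected number of calls is at most $CTK^*\Lambda^3$.*

*Proof.* If $K^*=T$, take $W=\hat Z$ and use Lemma B.1. Otherwise we proceed in three steps.

*Step 1: interpolation.* We use higher-order differences, as in Fabian (1967). If $\theta=0$, take $W=1$ and $\tilde\ell(0)=0$. Otherwise let

$$\delta=1\wedge\big(\eta/(4AT|\theta|)\big)^{1/(\nu-1)}.$$

If $|\theta|\le\delta$, interpolate $\ell$ along the ray through $\theta$ at the points $\theta_i=(i\delta/\nu)\theta/|\theta|$, $i\in[0:\nu-1]$. Let $\omega_i$ be the value of the $i$th Lagrange polynomial at $\theta$ minus its value at 0. The interpolation error at $\theta$ is at most $AT|\theta|\delta^{\nu-1}\le\eta/4$. If $|\theta|>\delta$, use the two points $0$ and $\theta$ with coefficients $-1$ and $1$. In both cases,

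$$\Big|\ell(\theta)-\ell(0)-\sum_i\omega_i\ell(\theta_i)\Big|\le\frac\eta4,\qquad\sum_i|\omega_i|\le C\Big(1\wedge\frac{|\theta|}\delta\Big). \tag{22}$$

*Step 2: a coin for each observation.* Fix $\theta_i$ and $t$, and let $s=\max\{0,t-1-L\}$. By Theorem 4.1(a), draw exactly from the posterior of the model on $[s+1:t-1]$ started from the state $x_0$. Simulate one more transition, and flip a coin with heads probability $G_t(x_t)$. This takes at most $CL^2$ calls in expectation. The overall heads probability is

$$\beta_{i,t}=h_{s,t}(x_0)/h_{s,t-1}(x_0)\in[1/A,1].$$

The ratio $h_{0,t}(x_0)/h_{0,t-1}(x_0)$ equals $\beta_{i,t}$ if $s=0$. Otherwise it is a weighted average of the function $h_{s,t}/h_{s,t-1}$, so its logarithm is within $\varphi(L)$ of $\log\beta_{i,t}$. Summing over $t$ gives

$$\Big|\ell(\theta_i)-\sum_t\log\beta_{i,t}\Big|\le T\varphi(L).$$

Define $\tilde\ell(\theta)=\sum_{i,t}\omega_i\log\beta_{i,t}$. By (22) and the choice of $L$, we have $|\tilde\ell-\ell+\ell(0)|\le\eta/2$.

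*Step 3: powers of a coin.* We use inverse binomial sampling (DeGroot, 1959). Let $F$ be the number of tails before the first heads of a $\beta$-coin, where $\beta\ge1/A$. For $|\omega|<1$, the binomial series shows that

$$V=\prod_{j=1}^F(1-\omega/j)>0\qquad\text{satisfies}\qquad EV=\beta^\omega.$$

Let $H=\sum_{j\le F}1/j$. Then $EH=-\log\beta$, and $V/\beta^\omega\le\exp(-\omega(H-EH))$. Since $e^H\le e(1+F)$, each exponential moment of $H$ is bounded in terms of $A$. A second-order expansion therefore gives

$$E(V/\beta^\omega)^r\le\exp(Cr^2\omega^2)\qquad\text{if }r|\omega|\le1.$$

Let $R=\lceil C'r(1+T|\theta|^2/\delta^2)\rceil$. For each $(i,t)$, generate $R$ independent copies of $V$ with $\beta=\beta_{i,t}$ and $\omega=\omega_i/R$. Let $W$ be the product of all these variables. Then $EW=e^{\tilde\ell(\theta)}$. For large $C'$, (22) gives

$$E(W/EW)^r\le\exp\Big(Cr^2T\sum_i\omega_i^2/R\Big)\le2^r.$$

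The expected cost is at most $CTRL^2$. The definition of $\delta$ gives

$$1+T|\theta|^2/\delta^2\le C(1+T^2|\theta|^4)(JT/\varepsilon^2)^{1/(\nu-1)}.$$

Integrating against $q$ and using (12) completes the proof. □

Let $\tilde\pi\propto pe^{\tilde\ell}$ on $\Theta$. By (1), $\tilde\pi^{\otimes J}$ is within $\varepsilon/4$ of the $J$-fold product of the parameter posterior. Also, $\tilde\pi\le e^\eta Aq\le3Aq$.

Draw $I$ independent tries $(\theta^i,W^i)$ with $\theta^i\sim q$, and give them the weights $w^i=p(\theta^i)W^i/q(\theta^i)$. Select the try that maximizes $w^i/U^i$, where the $U^i$ are independent and uniform on $(0,1)$. This rule and the following argument are due to Shin et al. (2026).

Let $\bar w=w/Ew$, so that $E\bar w^r\le(6A)^r$. Given a try, its score $\bar w/U$ has density $\bar wv^{-2}$ on $v>\bar w$. Hence, given that the largest score is $v$, the selected try has the $\bar w$-weighted law conditioned on $\bar w<v$. Without this conditioning, the $\theta$-marginal of the weighted law is $\tilde\pi$. Moreover,

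$$E[\bar w;\ \bar w\ge12A]\le12A\,2^{-r}\le1/2,$$

so each score exceeds $12A$ with probability at least $1/(24A)$. The law of the selected parameter is thus within

$$12A\,2^{-r}+(1-1/(24A))^I\le\varepsilon/(4J)$$

of $\tilde\pi$.

Repeat this $J$ times independently, and run Algorithm 2 with lag $L$ at each selected parameter. By the argument for (15), the trajectories add an error of at most $\varepsilon/4$. The total error is below $\varepsilon$, and the expected cost is at most $CJTK^*\Lambda^4$.

### D.2 Lower Bound

Let $\mathcal X=\{-1,1\}$ and $G_t(x)=e^{-|\theta|^2/2}(3+x)/4$. Let the prior be uniform on $\Theta$, and let $q\propto e^{-T|\theta|^2/4}$ on $\Theta$. For a large constant $C_3$, set

$$\tau=\frac{C_3\varepsilon}{\sqrt J},\qquad\delta=\max\Big\{T^{-1/2},\Big(\frac\tau{\sqrt T}\Big)^{1/(\nu-1)}\Big\},\qquad a=\frac{\tau\delta}{\sqrt T}.$$

For small $\varepsilon_0$ we have $a\le\tau\le1/10$ and $a\le\delta^\nu$.

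Consider two models in which the states are i.i.d. with mean $3(e^{f(\theta)}-1)$. In the first, $f=0$. In the second, $f(\theta)=a\sin(\theta(1)/\delta)$, where $\theta(1)$ is the first coordinate. Up to a constant, $\ell=T(f-|\theta|^2/2)$, so its $\nu$th derivatives are bounded by $2T$.

Write $\zeta=\sqrt T\theta(1)$. In the second model, $Tf$ is an odd function of $\zeta$ with $|Tf|\le\tau|\zeta|$. It follows that both models satisfy Assumption 5.1 when $A$ is large enough in terms of $d$.

Since $\delta\sqrt T\ge1$, we also have $Tf\ge\tau\zeta/2$ for $\zeta\in[0,1]$. The posterior probabilities of $\{0<\zeta\le1\}$ and $\{-1\le\zeta<0\}$ are equal in the first model, and differ by at least $c\tau$ in the second. By (2), the $J$-fold products of the two posteriors are at distance at least $3\varepsilon$, provided that $C_3$ is large and $\varepsilon_0$ is small.

The answer to any call has Kullback-Leibler divergence at most $Ca^2$ between the two models. Suppose that an algorithm makes $N$ calls in expectation under the first model. By the chain rule and Pinsker's inequality, its two output laws are within $Ca\sqrt N$ of each other. If its error is at most $\varepsilon$ under both, then $\varepsilon\le Ca\sqrt N$. Hence

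$$N\ge c\varepsilon^2/a^2\ge cJT/\delta^2\ge cJTK^*.\qquad\square$$
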